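\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\lp}{\underline{p}}
\newcommand{\up}{\overline{p}}
\newcommand{\trho}{\tilde{\rho}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{\emph{Step #1.}}}

\begin{document}

\title{Equilibrium selection by small noise in a growth model\\ with spillovers and non-concave technology}
\author{Claude}
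\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the market version of the Ramsey--Skiba growth problem with an increasing, asymptotically linear and non-concave technology. There is one sector, labour is inelastic, dynasties are identical and cannot borrow, and the private return on capital is non-negative and exceeds neither the marginal nor the average product. Utility satisfies the usual growth restriction; relative risk aversion lies between two positive constants and has a limit at zero consumption. From the same initial capital, such an economy can have one perfect foresight equilibrium leading to poverty and another leading to unbounded growth.

We prove that any sufficiently small aggregate Brownian shock to capital makes the equilibrium unique, even if history dependence and sunspots are allowed. As the shock vanishes, for every initial capital outside a countable set, this equilibrium converges on bounded time intervals to the perfect foresight equilibrium with the greatest initial Hamiltonian. The limit is the optimal path of a planner whose discount rate is increased by the gap between the social and the private return.

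Under a sign condition on the private return, a single threshold separates poverty from growth. Just below a jump of the selected policy at which the spillover is positive, the selected equilibrium is Pareto dominated by another one.
\end{abstract}

\tableofcontents

\section{Introduction}

Non-concave technologies entered growth theory in order to explain why some economies take off while others remain poor. When a social planner chooses consumption, the explanation goes back to Skiba (1978). Several paths may satisfy the first order conditions, the optimal one has the greatest initial Hamiltonian, and a critical capital separates the two outcomes. This picture was developed by Askenazy - Le Van (1999) and Akao - Kamihigashi - Nishimura (2019), among others. For unbounded technologies and locally integrable controls, Bartaloni (2014) proved that the optimum exists and that the value function is a viscosity solution of the Hamilton-Jacobi-Bellman equation. His model is our starting point.

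In the economies which motivate that model, however, there is no planner. In Romer (1986), Lucas (1988) and Azariadis - Drazen (1990), increasing returns come from a spillover of average capital, which each dynasty takes as given. The paths which satisfy the first order and transversality conditions are then all equilibria, and no objective function chooses among them. The same initial capital may be compatible with poverty and with take-off. This is the question of history versus expectations raised by Krugman (1991) and Matsuyama (1991): does the market economy have a critical capital at all, and if so, what determines it?

We answer this question for the one-sector model with inelastic labour, by adding a small aggregate shock. Let $F$ be the aggregate technology, $r$ the private return on capital, $u$ the utility and $\rho$ the discount rate. We assume $0\le r(x)\le\min\{F'(x),F(x)/x\}$, so that spillovers and wages are non-negative, together with the regularity and growth conditions of Definition \ref{def:data}. No concavity of $F$ and no monotonicity of $r$ is required.

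Our first result (Theorem \ref{thm:unique}) is that, under any sufficiently small Brownian shock to capital, there is exactly one equilibrium. Uniqueness holds among all adapted processes on an arbitrary filtered space, and not only among Markov equilibria.

The main result (Theorem \ref{thm:select}) identifies what remains when the shock vanishes. For every initial capital $k_0$ outside a countable set, the equilibrium converges to the perfect foresight equilibrium whose initial consumption $C_0$ maximizes
\[
u(C_0)+u'(C_0)\,[F(k_0)-C_0].
\]
So Skiba's rule survives in the market economy, although this quantity no longer measures welfare. The limit does not depend on how the volatility varies with capital. It is the optimal path of an auxiliary planner who has the same $u$ and $F$, but discounts at the capital-dependent rate $\rho+F'-r$.

Finally we locate the threshold which results when $r-\rho$ has the sign pattern of a poverty trap (Theorem \ref{thm:threshold}), and compare the market with the true planner (Theorem \ref{thm:welfare}). If consumption jumps at the threshold and the spillover is positive there, noise selects poverty on an interval of initial capitals from which the planner would take off, and from which a take-off equilibrium exists and makes everybody better off.

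The idea that shocks can remove indeterminacy is due to Frankel - Pauzner (2000), who treat a binary choice of sector with strategic complementarities; Oyama (2009) studies Krugman's model by means of a potential. The closest mathematical results concern mean field games with a finite horizon. Delarue - Foguen Tchuendom (2020) show, in a linear-quadratic game, that vanishing common noise selects the entropy solution of a scalar conservation law, and that this need not be the best equilibrium; Cecchin - Delarue (2022) treat potential games with finitely many states. We use the same link between noise and conservation laws. Within growth theory, the monotone methods of Coleman (1991) and Greenwood - Huffman (1995) deal with Markov equilibria under a decreasing private return. Becker (1985) represents a constant capital income tax by a change of the discount rate, and Kehoe - Levine - Romer (1992) represent general distortions by optimization problems with side conditions. To our knowledge, neither the uniqueness theorem nor the selection rule was known for the Ramsey model with increasing returns.

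The proofs have to overcome four difficulties.

1. On an infinite horizon there is no terminal condition from which uniqueness could be propagated backwards. Its place is taken by two-sided bounds on marginal utility, which we derive from the optimality of the dynasties' plans.

2. Consumption need not increase with capital, and the equation for Markov equilibria has no pointwise comparison principle. We write it as a balance law, whose source has the right sign because the spillover is non-negative.

3. A general equilibrium is not a function of capital. We enclose it between two monotone sequences of such functions, which have the same limit.

4. As the noise vanishes, the policy develops jumps. We need its behaviour near every point in order to pass to the limit in the trajectories.

\medskip
Section 2 presents the model. Section 3 constructs the barriers and solves the equation for Markov equilibria. Section 4 characterizes all the equilibria, and Section 5 proves uniqueness. The limit is identified in Section 6 by Dynamic Programming, and its economic properties are derived in Section 7.

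\section{The model}

\subsection{Qualitative description}

There is a continuum of identical dynasties. One which owns capital $k$, when average capital is $K$, produces $f(k,K)$, where $f$ is non-negative, non-decreasing and concave in $k$. Only two functions matter: aggregate output $F(K)=f(K,K)$ and the private return $r(K)=\partial_kf(K,K)$. With competitive factor markets a dynasty earns $r(K)k+w(K)$, where
\[
w(x):=F(x)-x\,r(x)\ge0
\]
is the wage. The difference $F'-r$ is the marginal spillover. Conversely, any pair with $0\le r(x)\le F(x)/x$ arises in this way, from $f(k,K)=F(K)(k/K)^{Kr(K)/F(K)}$.

All capital is exposed to a common random depreciation with volatility $\eps v(K)$. Dynasties may also condition their choices on the past and on any extrinsic signal.

\subsection{Quantitative description}

\begin{defn}\label{def:data}
Throughout the paper $\rho>0$, and the data satisfy the following conditions.

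i) $F\in\mathcal C^1([0,+\infty))$, $F(0)=0$, $F'>0$, $F'$ is locally Lipschitz in $(0,+\infty)$, and $L:=\lim_{x\to+\infty}F'(x)\in(0,+\infty)$. We set $\overline M:=\sup F'$ and $a(x):=F(x)/x$.

ii) $r$ is locally Lipschitz in $(0,+\infty)$ and $0\le r\le F'$. We set $r(0):=F'(0)$.

iii) $u\in\mathcal C^2((0,+\infty))$, $u'>0$, and $\sigma(c):=-cu''(c)/u'(c)$ takes values in an interval $[\sigma_1,\sigma_2]\subset(0,+\infty)$ and has a limit $\sigma_0$ as $c\to0$. Moreover $u(c)=O(c^\gamma)$ as $c\to+\infty$, for some $\gamma\in(0,\rho/L)$. We set $u(0):=u(0^+)\ge-\infty$.

iv) $v\in\mathcal C^2((0,+\infty))$ is positive, and $v$, $xv'$, $x^2v''$ are bounded. We set $v(0):=0$.

\smallskip\noindent Whenever we speak of equilibria we also assume
\begin{equation}
r(x)\le F(x)/x\quad\forall x>0.\tag{W}
\end{equation}
\end{defn}

The growth condition in iii) is equivalent to the one in \cite{Bart}. Compared with that paper we impose no shape on $F$ and allow utilities which are negative or bounded above; we add the Lipschitz condition on $F'$ and the conditions on $\sigma$. Condition (W) is kept apart because it may fail in the case $r=F'$, which we need in order to describe the planner.

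\begin{defn}
Let $k_0>0$ and $\eps\ge0$. Let $W$ be a Brownian motion with respect to an arbitrary filtration $(\cF_t)$ satisfying the usual conditions, and let $K\ge0$ be continuous and adapted. A \emph{plan} is a progressively measurable, locally integrable process $c\ge0$ whose \emph{wealth}, defined by
\[
\mathrm dk_t=[r(K_t)k_t+w(K_t)-c_t]\dd t+\eps v(K_t)k_t\dd W_t
\]
with initial value $k_0$, is non-negative. Its utility is $U(c):=\E\int_0^\infty e^{-\rho t}u(c_t)\dd t$, taken to be $-\infty$ if the negative part is not integrable.

A pair $(K,C)$ is an \emph{equilibrium} if $C$ is a plan with wealth $K$, $U(C)$ is finite, and $U(c)\le U(C)$ for every plan $c$. Plans which agree $\mathrm dt\otimes\mathrm d\mathbb P$-almost everywhere are identified. A \emph{perfect foresight equilibrium} is a deterministic equilibrium for $\eps=0$.
\end{defn}

\begin{defn}
As in \cite{Bart}, $\Lambda(k_0)$ is the set of locally integrable functions $c\ge0$ for which $\dot k=F(k)-c$ has a non-negative solution on $[0,+\infty)$ starting at $k_0$, and the \emph{planner} has value $V(k_0):=\sup_{\Lambda(k_0)}U$. Set
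\[
\trho:=\rho+F'-r\in[\rho,\rho+\overline M],\qquad \Pi_t:=\exp\Big(-\int_0^t\trho(k_s)\dd s\Big).
\]
With the same convention on negative parts, the \emph{auxiliary planner} has functional and value
\[
\tilde U(c):=\int_0^\infty\trho(k_t)\,\Pi_t\,u(c_t)\dd t,\qquad\tilde V(k_0):=\sup_{\Lambda(k_0)}\tilde U.
\]
The \emph{Hamiltonian} is $H(x,q):=\sup_{c>0}\{u(c)+q[F(x)-c]\}$, for $x,q>0$.
\end{defn}

Our $H$ has the opposite sign to the one in \cite{Bart}. If $r=F'$, then $\tilde U=\rho U$.

\section{Preliminary results}

We write $f\lesssim g$ when $f$ is at most a constant multiple of $g$.

\begin{rem}
The function $u'$ is a decreasing bijection of $(0,+\infty)$. Let $I$ be its inverse, and fix $\beta\in(0,1)$ with $\beta\le1/\sigma_2$. The elasticity of $I$ is $-1/\sigma$, hence
\begin{equation}\label{eq:I}
\lambda^{-1/\sigma_1}I(q)\le I(\lambda q)\le\lambda^{-\beta}I(q)\quad\forall q>0,\ \lambda\ge1.
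\end{equation}
We have $\partial_qH=F(x)-I(q)$ and $\partial_q^2H>0$. So $H(x,\cdot)$ has its minimum $u(F(x))$ at $p^\circ(x):=u'(F(x))$.

By concavity, $cu'(c)\le2[u(c)-u(1)]$ for $c\ge2$, and $cu'(c)\le2^{\sigma_2}cu'(2c)\le2^{\sigma_2}[u(4)-u(c)]$ for $c\le2$. Thus
\begin{equation}\label{eq:cu}
cu'(c)\lesssim1+|u(c)|.
\end{equation}
Since $\sigma\ge\sigma_1$, we may assume $\gamma<1$. Fix $\nu$ and $\mu$ with $(\sigma_0-1)^+<\nu<\sigma_0$ and $\rho/\sigma_0<\mu<\rho/\nu$. Near zero $\sigma<1+\nu$, and therefore
\begin{equation}\label{eq:Psi}
|u(x)|+xu'(x)\lesssim\Psi(x):=x^{-\nu}+x^\gamma\quad\forall x>0.
\end{equation}
\end{rem}

Set $\alpha(x):=\frac12\eps^2v(x)^2x^2$ and $j(x):=x^2v(x)v'(x)$, so that $j(x)/x$ and $j'$ are bounded. For $c\ge0$ define
\[
\cA^cg:=\alpha g''+(F-c)g',\qquad\cL^cg:=\cA^cg+\eps^2v^2xg'+(r-\rho)g,\qquad\cN g:=\cL^{I(g)}g.
\]
We shall see that $\cN p=0$ is the Euler equation for a marginal utility of the form $p(K_t)$.

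\begin{lem}\label{lem:barriers}
There exist $\eps_0,\delta>0$, $\rho_1\in(0,\rho)$ and smooth positive functions $\lp<\up$ and $\Phi$ on $(0,+\infty)$, all independent of $r$, such that the following properties hold for $0\le\eps\le\eps_0$ and $x>0$.

i) $\lp$ and $\up$ have bounded elasticities, $\overline c(x):=I(\lp(x))\lesssim x$, and
\[
qx+qI(q)+|u(I(q))|+|H(x,q)|\lesssim\Psi(x)\quad\text{for }\lp(x)\le q\le\up(x).
\]

ii) If $q\ge\up(x)$, then $I(q)/x\le(\up(x)/q)^\beta$ and $\cL^{I(q)}\up(x)\le-\delta\,\up(x)$.

iii) If $0<q\le\lp(x)$, then $\cL^{I(q)}\lp(x)\ge\delta\,(\lp(x)/q)^\beta\,\lp(x)$.

iv) $\Psi/\Phi\to0$ at $0$ and at $+\infty$, $\eps^2|j'|\le\rho-\rho_1$, and $\cA^c\Phi+\eps^2|j\Phi'|\le\rho_1\Phi$ at $x$ for $0\le c\le\overline c(x)$.
\end{lem}

\begin{proof}
Let $g>0$ be such that $s:=-xg'/g$ and $xs'$ are bounded. Then, uniformly in $x>0$ and $m\ge0$,
\begin{equation}\label{eq:elast}
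\cL^{mx}g(x)/g(x)=s(x)[m-a(x)]+r(x)-\rho+O(\eps^2).
\end{equation}

\emph{The upper barrier.} We have $(1+\nu)F'(0)>F'(0)-\rho$ and $(1-\gamma)L>L-\rho$. Hence, for small $\delta$, there is a smooth positive $s$, equal to $1+\nu$ near $0$ and to $1-\gamma$ near $+\infty$, such that $sa\ge F'-\rho+3\delta$ everywhere: it suffices to take $s$ large in between. For the corresponding $g$, the function $xg$ is comparable to $\Psi$, so by \eqref{eq:Psi} we can normalize $g\ge u'$. Put $\up:=Ag$ with $A\ge1$. For $q\ge\up(x)$, \eqref{eq:I} gives $I(q)/x\le A^{-\beta}(\up(x)/q)^\beta$. Now ii) follows from \eqref{eq:elast} and $r\le F'$, if $A$ is large and $\eps_0$ is small.

\emph{The lower barrier.} Let $m_*:=F'(0)+\mu$ and $h(y):=\log u'(m_*e^y)$. Let $\tilde h$ be the convolution of $h$ with an even, smooth, compactly supported probability density. Then $-\tilde h'\in[\sigma_1,\sigma_2]$, and $\tilde h''$ and $\tilde h-h$ are bounded; moreover $\tilde h'\to-\sigma_0$ and $\tilde h-h\to0$ as $y\to-\infty$. Put
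\[
\lp(e^y):=\exp(\tilde h(y)-\chi(y)),
\]
where $\chi$ is smooth, non-decreasing, zero for $y\le y_1-1$ and constant for $y\ge y_1$. By \eqref{eq:I}, $\overline m:=\overline c/x$ lies between two positive constants and tends to $m_*$ at $0$. Let $s:=-x\lp'/\lp\ge\sigma_1$.

When $\chi\equiv0$ we have $s(\overline m-a)\to\sigma_0\mu>\rho$ as $x\to0$. So we can choose $y_1$ and $\delta_1>0$ such that $s(\overline m-a)\ge\rho+2\delta_1$ for $y\le y_1$. Introducing $\chi$ increases both $s$ and $\overline m$, and preserves this inequality. If the final value of $\chi$ is large, the inequality also holds for $y\ge y_1$. For $q\le\lp(x)$ we have $I(q)/x\ge\overline m\,(\lp/q)^\beta$. Since $r\ge0$, \eqref{eq:elast} gives for small $\eps_0$
\[
\cL^{I(q)}\lp/\lp\ge\delta_1+\sigma_1\overline m\,[(\lp/q)^\beta-1].
\]
This implies iii), after decreasing $\delta$. As $\lp\lesssim u'$, we obtain $\lp<\up$ by increasing $A$.

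Property i) follows from $x\up\lesssim\Psi$, from \eqref{eq:Psi}, and from the concavity inequalities $u(x)-qx\le u(I(q))\le u(x)+u'(x)I(q)$.

\emph{The function $\Phi$.} Choose $\nu'>\nu$, $\gamma'>\gamma$ and $\rho_1<\rho$ with $\max\{\nu'\mu,\gamma'L\}<\rho_1$. For $0\le c\le\overline c(x)$,
\[
(F-c)(x^{-\nu'}+x^{\gamma'})'\le\nu'(\overline m-a)x^{-\nu'}+\gamma'a\,x^{\gamma'}.
\]
Hence, for small $\eps_0$, the function $x^{-\nu'}+x^{\gamma'}$ satisfies iv) outside a fixed compact subset of $(0,+\infty)$. We obtain $\Phi$ by adding a large constant.
\end{proof}

\begin{rem}\label{rem:nagumo}
We shall use Nagumo's theorem in the following form (see \cite[Chapter II]{DH}).

\emph{Let $y_-\le y_+$ be $\mathcal C^2$ functions on a compact interval. Let $\varphi(x,y,z)$ be continuous, with $|\varphi|\lesssim1+|z|$, for $y_-(x)\le y\le y_+(x)$. Suppose $y_-''\ge\varphi(x,y_-,y_-')$ and $y_+''\le\varphi(x,y_+,y_+')$. Then, for any boundary values between those of $y_-$ and $y_+$, the equation $y''=\varphi(x,y,y')$ has a solution with $y_-\le y\le y_+$.}

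We also recall that $\|y'\|_\infty\le2\|y\|_\infty/h+h\|y''\|_\infty$ when $h>0$ is at most half the length of the interval. Taking $h$ a small multiple of $(1+\lambda)^{-1/2}$, we get for $\lambda\ge0$
\begin{equation}\label{eq:interp}
|y|\lesssim1,\quad|y''|\lesssim1+\lambda+|y'|\quad\Longrightarrow\quad|y'|\lesssim\sqrt{1+\lambda}.
\end{equation}
\end{rem}

The next identity is the basis of the paper. For a positive $\mathcal C^2$ function $p$ set
\[
Q[p]:=\alpha p'-\eps^2jp+H(x,p).
\]
Since $\alpha'=\eps^2(v^2x+j)$, differentiation gives
\begin{equation}\label{eq:balance}
Q[p]'=\cN p+(\trho-\eps^2j')\,p.
\end{equation}

\begin{lem}\label{lem:markov}
For $0<\eps\le\eps_0$ the equation $\cN p=0$ has exactly one solution $p_\eps\in\mathcal C^2((0,+\infty))$ with $\lp\le p_\eps\le\up$. This solution is non-decreasing with respect to the function $r$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:barriers}, $\cN\lp\ge0\ge\cN\up$. Nagumo's theorem gives a solution between the barriers on each interval $[1/n,n]$. By \eqref{eq:interp} with $\lambda=0$, these solutions are locally bounded in $\mathcal C^2$, and a subsequence converges to a global solution.

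Let $p_1,p_2$ be two solutions, and suppose that $d:=p_1-p_2$ is positive on a maximal interval $(x_-,x_+)$. Then
\[
J:=Q[p_1]-Q[p_2]=\alpha d'+(F-\eps^2j-\tilde c)\,d,
\]
where $\tilde c\in[0,\overline c]$ is the mean of $I$ between $p_2$ and $p_1$. By \eqref{eq:balance}, $J'\ge\rho_1d>0$ in $(x_-,x_+)$. Fix $x_*$ in this interval and set
\[
D(x):=\frac{J(x_*)}{\rho_1}+\int_{x_*}^xd,\qquad\mathcal Dg:=\alpha g''+(F-\eps^2j-\tilde c)g'.
\]
Then $\mathcal DD=J$ and $\mathcal D\Phi\le\rho_1\Phi$. Also $|D|\lesssim\Psi$, because $|d|\lesssim\Psi/x$.

Assume $J(x_*)\ge0$. If $x_+$ were finite, we would have $0<J(x_+)=\alpha d'(x_+)\le0$. So $x_+=+\infty$, and on $[x_*,+\infty)$ the function $D$ is non-negative and strictly increasing, with $\mathcal DD\ge\rho_1D$. For small $\eta>0$, the function $D-\eta\Phi$ has a positive maximum at an interior point of this half-line. At that point
\[
0\ge\mathcal D(D-\eta\Phi)\ge\rho_1(D-\eta\Phi)>0,
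\]
which is absurd. If $J(x_*)<0$, we find in the same way that $x_-=0$. On $(0,x_*]$ the function $-D$ is positive and strictly decreasing, with $\mathcal D(-D)\ge\rho_1(-D)$, and the same contradiction follows. Hence $p_1\le p_2$, and uniqueness follows by symmetry.

Finally, if $r_1\le r_2$, the solution for $r_1$ is a lower solution of the equation for $r_2$. Repeating the existence argument with it in place of $\lp$ proves the last assertion.
\end{proof}

\section{Basic qualitative properties of the equilibria}

Given $K$, let $R$ solve $\mathrm dR=R\,[r(K)\dd t+\eps v(K)\dd W]$ with $R_0=1$, and set $S_t:=e^{-\rho t}R_t$. The wealth of a plan satisfies
\begin{equation}\label{eq:budget}
\mathrm d(k/R)=[w(K)-c]\,R^{-1}\dd t.
\end{equation}
The wealth of $C$ is $K$ exactly when
\begin{equation}\label{eq:state}
\mathrm dK=[F(K)-C]\dd t+\eps v(K)K\dd W,\qquad K_0=k_0.
\end{equation}
If $K>0$ solves \eqref{eq:state}, It\^o's formula gives
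\begin{equation}\label{eq:ito}
\mathrm d[S\,g(K)]=S\,\cL^Cg(K)\dd t+\eps v(K)S\,[g(K)+Kg'(K)]\dd W.
\end{equation}

\begin{prop}\label{prop:char}
Assume \textup{(W)} and $0\le\eps\le\eps_0$. A pair $(K,C)$ is an equilibrium if, and only if, $K$ is a positive solution of \eqref{eq:state} and $P:=u'(C)$ has an adapted c\`adl\`ag version such that $Z:=SP$ is a local martingale and
\begin{equation}\label{eq:bounds}
\lp(K_t)\le P_t\le\up(K_t)\quad\forall t\ge0.
\end{equation}
\end{prop}

\begin{proof}
$(\Longleftarrow)$ By Lemma \ref{lem:barriers}, $e^{-\rho_1t}\Phi(K_t)$ is a supermartingale, and $PK$, $PC$, $Pw(K)$ and $|u(C)|$ are $\lesssim\Psi(K)\lesssim\Phi(K)$. So they are all integrable against $e^{-\rho t}\dd t\otimes\mathrm d\mathbb P$. For any plan $c$, \eqref{eq:budget} shows that
\[
e^{-\rho t}P_tk_t+\int_0^te^{-\rho s}P_s[c_s-w(K_s)]\dd s
\]
is a local martingale. It has an integrable lower bound, hence it is a supermartingale, and
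\begin{equation}\label{eq:pv}
\E\int_0^\infty e^{-\rho s}P_s[c_s-w(K_s)]\dd s\le k_0\,\E P_0.
\end{equation}
Let $\tau_n$ be the minimum of $n$ and the exit time of $K$ from $(1/n,n)$. For $c=C$ the local martingale is bounded up to $\tau_n$. Moreover $e^{-\rho\tau_n}\Psi(K_{\tau_n})\le\eta_ne^{-\rho_1\tau_n}\Phi(K_{\tau_n})$ with constants $\eta_n\to0$. Hence \eqref{eq:pv} is an equality for $c=C$. Integrating $u(c)\le u(C)+P(c-C)$ we obtain $U(c)\le U(C)$.

$(\Longrightarrow)$ Let $(K,C)$ be an equilibrium.

\step1 \emph{Positivity.} If $u(0)=-\infty$, then $C>0$ almost everywhere because $U(C)$ is finite. Otherwise normalize $u(0)=0$. By \eqref{eq:budget} and (W), $c^\circ_t:=k_0e^{-t}R_t$ is a plan, and for $\theta\in(0,1)$
\[
U((1-\theta)C+\theta c^\circ)\ge(1-\theta)U(C)+\E\int_{\{C=0\}}e^{-\rho t}u(\theta c_t^\circ)\dd t.
\]
Since $u'(0^+)=+\infty$, optimality forces $\{C=0\}$ to be negligible. Next, $(K/R)'\le\overline MK/R$. If $K$ vanished, it would remain zero, and so would $C$. Therefore $K>0$.

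\step2 \emph{The first order condition.} Set $m:=C/K$, $\omega:=w(K)/K\ge0$ and $\Theta_t:=\exp(-\int_0^t(\rho+\omega))$. Let $\xi$ be bounded, progressively measurable and zero outside $\{t\le n,\ m_t\ge1/n\}$. The solution of $\dot\eta=\xi-\omega\eta$, $\eta_0=0$, is bounded. For small $|\theta|$,
\[
c:=[1+\theta(\eta-\xi/m)]\,C
\]
is a plan, with wealth $(1+\theta\eta)K$. By \eqref{eq:cu}, $\E\int_0^\infty e^{-\rho t}PC\dd t<+\infty$, and $u'(c)\le2^{\sigma_2}P$ when $c\ge C/2$. So we may differentiate $U(c)$ at $\theta=0$. Using Fubini's theorem,
\[
0=\E\int_0^\infty e^{-\rho t}P(C\eta-K\xi)\dd t=\E\int_0^\infty e^{-\rho t}\xi_t\Big[\Theta_t^{-1}\int_t^\infty\Theta PC\dd s-P_tK_t\Big]\dd t.
\]
As $\xi$ and $n$ are arbitrary, we can modify $C$ on a negligible set so that $N:=\Theta PK/k_0$ is c\`adl\`ag and
\begin{equation}\label{eq:N}
N_t=\E\Big[\int_t^\infty m_sN_s\dd s\,\Big|\,\cF_t\Big].
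\end{equation}
Thus $N$ is a strictly positive supermartingale, dominated by a uniformly integrable martingale. By \eqref{eq:budget}, $K/R=k_0\exp\int_0^\cdot(\omega-m)$. Hence $Z=N\exp\int_0^\cdot m$, which is a local martingale by \eqref{eq:N}.

We prove \eqref{eq:bounds} at time $0$, writing $\E$ for the expectation conditional on $\cF_0$. The argument applies from any deterministic time, and right-continuity then gives \eqref{eq:bounds} for all $t$ simultaneously.

\step3 \emph{The upper bound.} Let $G:=S\up(K)$ and $\tau:=\inf\{t:Z_t\le G_t\}$. By Lemma \ref{lem:barriers}, ii) and \eqref{eq:ito}, we have $m\le(G/Z)^\beta\le1$ before $\tau$, and $e^{\delta(t\wedge\tau)}G_{t\wedge\tau}$ is a supermartingale. Since $Z_{t\wedge\tau}\le e^tN_{t\wedge\tau}$, the stopped process $Z$ is a true martingale:
\[
Z_0=\E[Z_\tau;\tau\le T]+\E[Z_T;\tau>T].
\]
Apply optional sampling in \eqref{eq:N} between $T$ and $\tau$, and use that $\exp\int_0^tm$ increases with $t$. This gives
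\[
\E[Z_T;\tau>T]\le\int_T^\infty\E[m_sZ_s;\tau>s]\dd s+\E[Z_\tau;T<\tau<+\infty].
\]
By H\"older's inequality,
\[
\E[m_sZ_s;\tau>s]\le\E[G_s^\beta Z_s^{1-\beta};\tau>s]\le(e^{-\delta s}G_0)^\beta Z_0^{1-\beta}.
\]
Therefore $\E[Z_T;\tau>T]\to0$ as $T\to+\infty$, and $Z_0=\E[Z_\tau;\tau<+\infty]\le\E[G_\tau;\tau<+\infty]\le G_0$.

\step4 \emph{The lower bound.} Now let $G:=S\lp(K)$ and $\tau:=\inf\{t:Z_t\ge G_t\}$. By \eqref{eq:ito}, $G=G_0\,\cE\exp\int_0^\cdot g$, where $g:=\cL^C\lp(K)/\lp(K)$ and $\cE$ is an exponential martingale with bounded integrand. Put
\[
Y:=(Z/G)^\beta\cE=G_0^{-\beta}\exp\Big(-\beta\int_0^\cdot g\Big)Z^\beta\cE^{1-\beta}.
\]
By H\"older's inequality $Z^\beta\cE^{1-\beta}$ is a supermartingale, so $Y+\beta\int_0^\cdot gY$ is a local supermartingale. Before $\tau$, Lemma \ref{lem:barriers}, iii) gives $gY\ge\delta\cE$. Hence $\beta\delta\,\E\int_0^\tau\cE_s\dd s\le Y_0$, and $\E[\cE_T;\tau>T]\to0$ along a sequence $T\to+\infty$. It follows that $\E[\cE_\tau;\tau<+\infty]=1$. Since $g\ge0$ before $\tau$,
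\[
Z_0\ge\E[Z_\tau;\tau<+\infty]\ge\E[G_\tau;\tau<+\infty]\ge G_0.\qedhere
\]
\end{proof}

\begin{rem}\label{rem:pf}
In particular, the perfect foresight equilibria are the positive solutions on $[0,+\infty)$ of
\begin{equation}\label{eq:euler}
\dot K=F(K)-I(P),\qquad\dot P=[\rho-r(K)]\,P
\end{equation}
which satisfy \eqref{eq:bounds}. For a solution of \eqref{eq:euler}, the first part of the proof only needs \eqref{eq:bounds} for large $t$.
\end{rem}

\section{Existence and uniqueness of the equilibrium}

\begin{thm}[\textbf{Uniqueness under small noise}]\label{thm:unique}
Assume \textup{(W)} and $0<\eps\le\eps_0$. For every $k_0>0$ and every filtration there is exactly one equilibrium $(K^\eps,C^\eps)$. It is the solution of \eqref{eq:state} with $C^\eps=I(p_\eps(K^\eps))$; in particular it depends on no signal other than $W$.
\end{thm}

\begin{proof}
With this feedback, the equation for $\log K$ has bounded and locally Lipschitz coefficients, so it has a pathwise unique strong solution. By \eqref{eq:ito} and Proposition \ref{prop:char}, this solution is an equilibrium. It remains to show that $P=p_\eps(K)$ in every equilibrium.

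\step1 \emph{A decreasing sequence of upper solutions.} Fix $n\ge2$, set $B:=[1/n,n]$, and let $\lambda>0$. Start from $q_0:=\up$. Given $q_i\ge\lp$ with $\cN q_i\le0$ in $B$ and $q_i=\up$ on $\partial B$, Nagumo's theorem provides $q_{i+1}$ such that
\[
\cN q_{i+1}+\lambda(q_i-q_{i+1})=0,\qquad\lp\le q_{i+1}\le q_i\text{ in }B,\qquad q_{i+1}=\up\text{ on }\partial B.
\]
Then $\cN q_{i+1}\le0$, and the construction continues. By \eqref{eq:interp}, $|q_i'|\le A\sqrt{1+\lambda}$, with $A$ independent of $i$ and $\lambda$. Let $\ell$ be a Lipschitz constant of $I$ on $[\min_B\lp,\max_B\up]$. We fix $\lambda$ so large that
\[
\lambda-\ell A\sqrt{1+\lambda}\ge\overline M+1.
\]

\step2 \emph{Each $q_i$ bounds the equilibrium.} We claim that, almost surely, $P_t\le q_i(K_t)$ whenever $K_t\in B$. For $i=0$ this is \eqref{eq:bounds}. Assume the claim for $i$ and write $q:=q_{i+1}$. Fix $t_0$, work on the event $\{K_{t_0}\in B\}$, and let $\tau$ be the first time $t\ge t_0$ with $K_t\in\partial B$. On $[t_0,\tau]$ set $\Delta:=P-q(K)$. By \eqref{eq:ito}, $S\Delta$ has drift $-S\cL^Cq(K)$, and
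\[
-\cL^Cq=\lambda(q_i-q)+[I(P)-I(q)]\,q'\ge(\lambda+\zeta)\Delta,
\]
where $\zeta$ is a progressively measurable process with $|\zeta|\le\ell A\sqrt{1+\lambda}$. Hence
\[
X_t:=\exp\Big(-\int_{t_0}^t(\lambda+\zeta)\Big)\frac{S_t}{S_{t_0}}\,\Delta_t,
\]
stopped at $\tau$, is a local submartingale. Up to $\tau$ the process $\Delta$ is bounded, so $|X_t|\lesssim e^{-(t-t_0)}\cE_t$, where $\cE$ is the stochastic exponential of $\int_{t_0}^\cdot\eps v(K)\dd W$. Thus the stopped process is a true submartingale. On $\{\tau<+\infty\}$ we have $\Delta_\tau=P_\tau-\up(K_\tau)\le0$. Consequently
\[
\Delta_{t_0}\le\E[X_T;\tau>T\mid\cF_{t_0}]\lesssim e^{-(T-t_0)}\to0\quad\text{as }T\to+\infty.
\]
The claim for $i+1$ follows by right-continuity, and by \eqref{eq:bounds} at the times when $K_t\in\partial B$.

\step3 \emph{Passage to the limit.} The sequence $(q_i)$ decreases and is bounded in $\mathcal C^2(B)$. Its limit $q^{(n)}$ solves $\cN q^{(n)}=0$, lies between the barriers, and still bounds $P$ while $K\in B$. As $n\to+\infty$, a subsequence of $(q^{(n)})$ converges to a global solution between the barriers. By Lemma \ref{lem:markov} this solution is $p_\eps$, so $P\le p_\eps(K)$.

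Starting instead from $q_0:=\lp$, with boundary values $\lp$, the same scheme gives an increasing sequence of lower solutions. Step 2 applies to $\Delta:=q(K)-P$, and we obtain $P\ge p_\eps(K)$.
\end{proof}

\section{Dynamic Programming and selection}

We now let $\eps\to0$. Condition (W) is not used until Theorem \ref{thm:select}. Given a sequence of values $\eps\to0$, we call $q$ a \emph{cluster value at} $x>0$ if $p_\eps(x_\eps)\to q$ along a subsequence, for some $x_\eps\to x$. Cluster values exist and belong to $[\lp(x),\up(x)]$.

\begin{lem}\label{lem:limit}
Every sequence $\eps\to0$ has a subsequence for which there exist a locally Lipschitz function $Q\ge u\circ F$, a function $p$ between $\lp$ and $\up$, and an at most countable set $\Sigma$ with the following properties. Here $b:=F-I(p)$, $\Gamma:=\{Q=u\circ F\}$ and $\cO:=(0,+\infty)\setminus(\Gamma\cup\Sigma)$.

i) $Q=H(x,p)$ everywhere and $Q'=\trho\,p$ almost everywhere.

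ii) If $x\notin\Sigma$, then $p(x)$ is the only cluster value at $x$, and $p$ is continuous at $x$. If $x\in\Sigma$, then $p(x^-)<p^\circ(x)<p(x^+)=p(x)$, and the cluster values lie in $[p(x^-),p(x^+)]$.

iii) $\cO$ is open and contains a punctured neighbourhood of each point of $\Sigma$. In $\cO$ the function $p$ is $\mathcal C^1$, $b\ne0$ and $bp'=(\rho-r)p$.

iv) If $x_*\in\Gamma$, then $r(x_*)=\rho$ and $|b(x)|\lesssim|x-x_*|$ near $x_*$.
\end{lem}

\begin{proof}
By \eqref{eq:balance}, the functions $Q[p_\eps]$ are locally equi-Lipschitz. They are also locally bounded, as we see by dividing the definition of $Q[p_\eps]$ by $v^2x^2$ and integrating over $[1,2]$. Along a subsequence they converge locally uniformly to some $Q$, and
\begin{equation}\label{eq:layer}
\alpha\,p_\eps'=Q-H(x,p_\eps)+o(1)\quad\text{locally uniformly},\qquad0<\alpha=O(\eps^2).
\end{equation}

\step1 \emph{Every cluster value satisfies $H(x,q)\le Q(x)$.} Suppose $H(x,q)>Q(x)$ and $q\ge p^\circ(x)$. The function $H(x,\cdot)$ increases on $[q,+\infty)$. So there is $\eta>0$ such that, for small $\eps$, we have $\alpha p_\eps'\le-\eta$ at all points within distance $\eta$ of $x$ where $p_\eps\ge q-\eta$. Moving to the left from $x_\eps$, the function $p_\eps$ then stays above $q-\eta$ and grows at a rate at least of order $\eps^{-2}$ over a fixed distance. This contradicts $p_\eps\le\up$. If $q\le p^\circ(x)$, we move to the right and contradict $p_\eps\ge\lp$.

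In particular $Q\ge u\circ F$, and at a point of $\Gamma$ the only cluster value is $p^\circ$.

\step2 \emph{Each component $B$ of $\{Q>u\circ F\}$ contains at most one jump.} On a compact subinterval of $B$, for small $\eps$, \eqref{eq:layer} shows that $p_\eps-p^\circ$ has a positive derivative at each of its zeros. So it changes sign at most once, from negative to positive. By a diagonal extraction over the components and their compact subintervals, we find points $\kappa_B$ in the closure of $B$ in $[0,+\infty]$ with this property: for small $\eps$, $p_\eps<p^\circ$ on any compact subset of $B$ to the left of $\kappa_B$, and $p_\eps>p^\circ$ on any compact subset to the right.

Let $x\in B$, $x>\kappa_B$, and let $q\ge p^\circ(x)$ be a cluster value. If $H(x,q)<Q(x)$, there is $\eta>0$ such that $\alpha p_\eps'\ge\eta$ near $x$ as long as $p^\circ\le p_\eps\le q+\eta$. Moving to the left from $x_\eps$, $p_\eps$ would meet $p^\circ$ within a distance $O(\eps^2)$, which is excluded. Hence $q$ is the unique root of $H(x,\cdot)=Q(x)$ above $p^\circ(x)$. In the same way, for $x<\kappa_B$ the only cluster value is the root below $p^\circ(x)$.

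Let $\Sigma$ be the set of those $\kappa_B$ which belong to $B$. Define $p$ as the cluster value outside $\Sigma$, and by right-continuity on $\Sigma$. Uniqueness of the cluster value at a point implies that $p$ is continuous there. At a point of $\Sigma$ the one-sided limits are the two roots, and Step 1 confines the cluster values between them. This proves ii). Letting $\eps\to0$ in the integrated form of \eqref{eq:balance} completes i).

\step3 \emph{Regularity.} The first assertion of iii) is clear from Step 2. In $\cO$ the function $Q$ is $\mathcal C^1$ and $\partial_qH(x,p)=b\ne0$. By the implicit function theorem $p$ is $\mathcal C^1$, and differentiating $Q=H(x,p)$ gives $\trho p=F'p+bp'$. This proves iii).

Let $x_*\in\Gamma$ and $D:=Q-u\circ F\ge0$. Outside $\Sigma$,
\[
D'=\trho\,(p-p^\circ)+(\rho-r)\,p^\circ.
\]
Since $x_*$ is a minimum point of $D$, we get $r(x_*)=\rho$. Near $x_*$ we have $|p-p^\circ|\lesssim\sqrt D$, because $D=H(x,p)-H(x,p^\circ)$ and $\partial_q^2H>0$. So $D_h:=\max_{|x-x_*|\le h}D$ satisfies $D_h\lesssim h(\sqrt{D_h}+h)$ for small $h$. Hence $D_h\lesssim h^2$, and iv) follows from $b=I(p^\circ)-I(p)$.
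\end{proof}

\begin{rem}\label{rem:feedback}
We call \emph{feedback path} a positive, locally absolutely continuous solution of $\dot k=b(k)$. From a point of $\Gamma$ the only feedback path is constant, by iv).

From a point of $\cO$ there is exactly one feedback path. It is strictly monotone and remains forever in its component of $\cO$. Indeed, it cannot reach $\Gamma$ in finite time, by iv); it cannot reach $0$ or $+\infty$ in finite time, because $|b|\lesssim x$; and it cannot reach $x\in\Sigma$, because $b(x^-)<0<b(x^+)$. Its limit belongs to $\Gamma\cup\{0,+\infty\}$.

From $x\in\Sigma$ a solution must leave at once, since $b(x)\neq0$. So there are exactly two feedback paths, one increasing and one decreasing.

Along any feedback path put $P_t:=p(k_t)$ for $t>0$, extended by continuity to $t=0$. By iii) and iv), $(k,P)$ satisfies \eqref{eq:euler} and \eqref{eq:bounds}.
\end{rem}

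Property i) says that $Q=H(x,Q'/\trho)$. This is the Hamilton-Jacobi-Bellman equation of the auxiliary planner.

\begin{thm}[\textbf{The auxiliary planner}]\label{thm:dp}
We have $Q=\tilde V$, and the optimal trajectories of the auxiliary planner are exactly the feedback paths. Consequently $\Sigma$ is the set where $\tilde V$ is not differentiable, $p=\tilde V'/\trho$ outside $\Sigma$, and Lemma \ref{lem:limit} holds as $\eps\to0$ without extracting subsequences. None of these objects depends on $v$.
\end{thm}

\begin{proof}
Let $c\in\Lambda(k_0)$ have trajectory $k$ and $\tilde U(c)>-\infty$. As long as $k>0$ we have, almost everywhere,
\[
\frac{\mathrm d}{\mathrm dt}[\Pi\,Q(k)]=\trho(k)\Pi\,\big\{p(k)[F(k)-c]-H(k,p(k))\big\}\le-\trho(k)\Pi\,u(c),
\]
with equality if and only if $c=I(p(k))$. The formula also holds on $\{k\in\Sigma\}$, where $k$ and $Q(k)$ have zero derivative almost everywhere. Thus
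\begin{equation}\label{eq:verif}
\int_0^T\trho(k)\Pi\,u(c)\dd t+\Pi_TQ(k_T)=Q(k_0)-\Delta(T),
\end{equation}
where $\Delta\ge0$ is non-decreasing, and vanishes identically only along feedback paths.

Suppose that $k$ first vanishes at a time $T_0$. Then $c=0$ afterwards, $u(0)$ is finite, and the remaining utility is $\Pi_{T_0}u(0)$. Since $Q\ge u(0)$ and feedback paths do not reach zero, $\tilde U(c)\le Q(k_0)-\Delta(T_0^-)<Q(k_0)$.

Suppose now that $k>0$ forever, and let $A:=2e^{\overline M}$. By Gronwall's inequality, as in \cite[Remark 8]{Bart}, $\int_T^{T+1}c\le e^{\overline M}k_T$. So $c\le Ak_T$ on at least half of $[T,T+1]$, and on this interval $\trho(k)\Pi\gtrsim\Pi_T$. The negative part of $\tilde U(c)$ is finite, hence $\Pi_Tu^-(Ak_T)\to0$. For $x\le1$, concavity, $\inf a>0$ and \eqref{eq:cu} give
\[
u(Ax)-u(F(x))\le Ax\,u'(F(x))\lesssim Ax\,u'(Ax)\lesssim1+u^-(Ax).
\]
Therefore $Q^-(x)\le u^-(F(x))\lesssim1+u^-(Ax)$ for all $x>0$, and $\Pi_TQ^-(k_T)\to0$. Now \eqref{eq:verif} gives $\tilde U(c)\le Q(k_0)-\Delta(+\infty)$.

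Along a feedback path, Lemma \ref{lem:barriers} with $\eps=0$ gives $|Q(k_T)|+|u(c_T)|\lesssim e^{\rho_1T}$, while $\Pi_T\le e^{-\rho T}$. Hence $\tilde U(c)=Q(k_0)$. The remaining assertions hold because $Q$ determines $p$ and $\Sigma$.
\end{proof}

For $r=F'$ we have $\tilde V=\rho V$. Under our assumptions, the theorem then recovers the existence of the planner's optimum, and shows that there are at most two optimal paths from each $k_0>0$, both monotone.

\begin{thm}[\textbf{Selection}]\label{thm:select}
Assume \textup{(W)} and let $k_0>0$.

i) Every perfect foresight equilibrium $(K,C)$ starting at $k_0$, with $C$ taken continuous, satisfies
\begin{equation}\label{eq:ham}
\tilde U(C)=u(C_0)+u'(C_0)\,[F(k_0)-C_0].
\end{equation}
The maximum of \eqref{eq:ham} over these equilibria is $\tilde V(k_0)$. It is attained precisely by the optimal paths of the auxiliary planner, of which there is one if $k_0\notin\Sigma$ and there are two if $k_0\in\Sigma$.

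ii) Let $k_0\notin\Sigma$, and let $(K,C)$ be the perfect foresight equilibrium which maximizes \eqref{eq:ham}. For every $T>0$,
\[
\sup_{t\le T}\big(|K_t^\eps-K_t|+|C_t^\eps-C_t|\big)\to0\quad\text{in probability as }\eps\to0.
\]
\end{thm}

\begin{proof}
i) Set $H_t:=H(K_t,P_t)=u(C_t)+P_t\dot K_t$. By \eqref{eq:euler},
\begin{equation}\label{eq:Hdot}
\dot H_t=F'(K)P\dot K+\dot K\dot P=\trho(K)P\dot K=\trho(K)\,[H_t-u(C_t)].
\end{equation}
Hence $\frac{\mathrm d}{\mathrm dt}(\Pi_tH_t)=-\trho(K)\Pi\,u(C)$. By \eqref{eq:bounds} and Lemma \ref{lem:barriers}, $|H_t|+|u(C_t)|\lesssim e^{\rho_1t}$, and integration gives \eqref{eq:ham}. Feedback paths are equilibria by Remarks \ref{rem:pf} and \ref{rem:feedback}. So the other assertions follow from Theorem \ref{thm:dp}.

ii) With $b_\eps:=F-I(p_\eps)$ we have
\[
\log K_t^\eps=\log k_0+\int_0^t\Big[\frac{b_\eps(K^\eps)}{K^\eps}-\frac{\eps^2}2v(K^\eps)^2\Big]\dd s+\eps\int_0^tv(K^\eps)\dd W.
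\]
Any sequence $\eps\to0$ has a subsequence along which the last term tends to zero locally uniformly, almost surely. Fix a sample point where this happens. The drift is bounded uniformly in $\eps$, so the paths $K^\eps$ are relatively compact for locally uniform convergence. Let $k>0$ be a limit point.

If $k_0\in\cO$, Lemma \ref{lem:limit}, ii) and dominated convergence show that $\dot k=b(k)$ as long as $k\in\cO$. Hence $k=K$, by Remark \ref{rem:feedback}. If $k_0\in\Gamma$, points ii) and iv) of the same lemma give $|\dot k|\lesssim|k-k_0|$ while $k$ is near $k_0$. Hence $k\equiv k_0\equiv K$. In both cases $K^\eps\to K$ locally uniformly. The compact set $K([0,T])$ does not meet $\Sigma$, so the cluster value is unique at each of its points. Therefore $p_\eps(K^\eps)\to p(K)$ uniformly on $[0,T]$, and the assertion follows.
\end{proof}

For $k_0\notin\Sigma$ we call $(K,C)$ the \emph{selected equilibrium}. We make no claim about the limit when $k_0\in\Sigma$, nor about the behaviour of $K^\eps_t$ as $t\to+\infty$ with $\eps$ fixed.

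\section{Further properties of the selected equilibrium}

The typical configuration of a poverty trap is the following: there exist $0\le x_1<x_2$ such that
\begin{equation}
r>\rho\ \text{ in }(0,x_1)\cup(x_2,+\infty),\qquad r<\rho\ \text{ in }(x_1,x_2).\tag{T}
\end{equation}
For $r=F'$ it is produced by the strictly concave-convex-concave technologies of \cite{Bart}, when $\min F'<\rho<L$.

\begin{thm}[\textbf{The market threshold}]\label{thm:threshold}
Assume \textup{(T)}.

i) There exists $\kappa\in[0,+\infty)$ such that the feedback path from $k_0$ tends monotonically to $x_1$ if $k_0<\kappa$, and increases to $+\infty$ if $k_0>\kappa$. Moreover $\Sigma\subseteq\{\kappa\}$. Under \textup{(W)} these paths are the selected equilibria.

ii) If $F(x_1)<I(\up(x_2))$, in particular if $x_1=0$, then $\kappa>x_1$. If in addition $r$ is $\mathcal C^1$ near $x_2$ and
\begin{equation}\label{eq:focus}
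4F(x_2)\,r'(x_2)>\sigma(F(x_2))\,F'(x_2)^2,
\end{equation}
then $\Sigma=\{\kappa\}$.
\end{thm}

\begin{proof}
i) By Lemma \ref{lem:limit}, $\Gamma\subseteq\{x_1,x_2\}$. By \eqref{eq:euler}, consumption rises where $r>\rho$ and falls where $r<\rho$. A decreasing path cannot eventually remain in $\{r>\rho\}$, since $\dot k=F(k)-c$ would be negative and decreasing there. An increasing path cannot eventually remain in $(x_1,x_2)$, since $\dot k$ would be positive and increasing. Hence every non-constant feedback path tends to $x_1$ or to $+\infty$.

A path from $k_0>x_2$ which tends to $x_1$ crosses $x_2$ with consumption greater than $F(k_0)$. This requires $F(k_0)<\overline c(x_2)$, which fails for large $k_0$. So
\[
\kappa:=\inf\{x>0:b>0\text{ in }[x,+\infty)\}
\]
is finite. The paths from $k_0>\kappa$ tend to $+\infty$, and those from $k_0<\kappa$ do not. If $x_2\in\Gamma$, all the paths starting above $x_2$ remain above it, so $\kappa\le x_2$. In every case, therefore, the paths from $k_0<\kappa$ tend to $x_1$. The two paths from a point of $\Sigma$ have different limits, so such a point must be $\kappa$.

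ii) A path from $k_0\in(x_1,x_2)$ which tends to $+\infty$ crosses $x_2$ with consumption less than $F(k_0)$. Consumption at $x_2$ is at least $I(\up(x_2))$, so this is impossible for $k_0$ close to $x_1$. Hence $\kappa>x_1$.

At the rest point $(x_2,p^\circ(x_2))$ the Jacobian of \eqref{eq:euler} has trace $F'(x_2)$ and determinant $F(x_2)r'(x_2)/\sigma(F(x_2))$. By \eqref{eq:focus} the rest point is a focus. If $x_2$ belonged to $\Gamma$, the graph of $p$ over $(x_2,+\infty)$ would be an orbit tending to the focus, as $t\to-\infty$, without leaving a half-plane. This is impossible, so $\kappa\notin\Gamma$. Also $\kappa\notin\cO$, since $b$ has locally constant sign in $\cO$. Therefore $\kappa\in\Sigma$.
\end{proof}

We conclude by comparing the market with the planner. Let $p^*$ be the function $p$ which corresponds to $r=F'$. By Theorem \ref{thm:dp}, the planner consumes $I(p^*)$, and $\rho V=H(x,p^*)$.

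\begin{thm}[\textbf{Inefficiency of the selection}]\label{thm:welfare}
Assume \textup{(W)}.

i) $I(p)\ge I(p^*)$: at every level of capital the selected policy consumes at least as much as the planner.

ii) Let $\kappa\in\Sigma$ and $r(\kappa)<F'(\kappa)$. There exists $\eta>0$ such that, for every $k_0\in(\kappa-\eta,\kappa)$, capital strictly decreases in the selected equilibrium and strictly increases along the planner's optimum. Moreover there is a second perfect foresight equilibrium from $k_0$, with increasing capital, whose utility is strictly greater than that of the selected one.

If \textup{(T)} holds as well, then for these $k_0$ the selected equilibrium tends to $x_1$, while the other two paths tend to $+\infty$.
\end{thm}

\begin{proof}
i) By Lemma \ref{lem:markov}, $p_\eps\le p_\eps^*$. So $p\le p^*$ outside a countable set, and everywhere by right-continuity.

ii) Write \eqref{eq:Hdot} as $\dot H_t=\rho[H_t-u(C_t)]+(F'-r)(K)P\dot K$. Integrating against $e^{-\rho t}$ we obtain, for every perfect foresight equilibrium,
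\[
\rho\,U(C)=H(K_0,P_0)+\int_0^\infty e^{-\rho t}\,[F'(K)-r(K)]\,P\dot K\dd t.
\]
This is the welfare formula of Weitzman (1976), with the correction for externalities of Aronsson - L\"ofgren (1993). Let $U^+$ and $U^-$ be the utilities of the increasing and of the decreasing feedback path from $\kappa$. Both have initial Hamiltonian $Q(\kappa)$, and therefore
\begin{equation}\label{eq:gap}
\rho U^+>Q(\kappa)>\rho U^-.
\end{equation}

For $k_0$ slightly below $\kappa$, the selected equilibrium is a forward translate of the decreasing path, and its utility tends to $U^-$ as $k_0\uparrow\kappa$. The increasing path can be continued for a short time into the past as a solution of \eqref{eq:euler} with $\dot K>0$. By Remark \ref{rem:pf}, the translates of this solution are equilibria. They start from every $k_0$ slightly below $\kappa$, and their utility tends to $U^+>U^-$.

As for the planner, \eqref{eq:gap} gives $H(\kappa,p^*(\kappa^-))=\rho V(\kappa)\ge\rho U^+>Q(\kappa)$. But $H(\kappa,\cdot)\le Q(\kappa)$ on $[p(\kappa^-),p(\kappa^+)]$, and $p^*(\kappa^-)\ge p(\kappa^-)$ by i). Hence
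\[
p^*(\kappa^-)>p(\kappa^+)>p^\circ(\kappa),
\]
so the planner's drift $F-I(p^*)$ is positive in a left neighbourhood of $\kappa$. Under (T) it is also positive on $[\kappa,+\infty)$, by i) and Theorem \ref{thm:threshold}, and the last assertion follows.
\end{proof}

\begin{rem}
The hypotheses of the last two theorems can be met together for any $F$, $u$, $\rho$ as in Definition \ref{def:data} with $L>\rho$. Take $x_2$ so large that $\min\{F',a\}>\rho$ on $[x_2,+\infty)$. Choose a smooth $r$, with $0\le r<\min\{F',a\}$, which crosses $\rho$ only at $x_2$, upwards and steeply enough for \eqref{eq:focus}. This gives (W), (T) with $x_1=0$, and $\Sigma=\{\kappa\}$. If $F'(0)>\rho$, one can also take a small $x_1>0$, since $\up$ does not depend on $r$. In these economies there are at least two equilibria without noise on a whole interval of initial capitals, so Theorem \ref{thm:unique} fails at $\eps=0$.
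\end{rem}

\end{document}
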